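# The Evaluation Complexity of Derivative-Free Robust Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the exponent of the number of evaluations that a deterministic algorithm needs to find an approximate local minimizer of a black-box robust optimization problem, for every number $n$ of decision variables and every number $m$ of uncertain parameters. When the dependence on the parameters is Lipschitz, the number is $\epsilon^{-E+o(1)}$, where $E$ is the median of $m$, $(n-1)/2$, and $m+1$. For $n\le 2m$, solving the whole problem costs only a constant times as much as computing the worst case at a single point. Under implementation errors, it costs strictly less.

**Keywords** Derivative-Free Optimization · Robust Optimization · Outer Approximation Algorithms · Oracle Complexity

**Mathematics Subject Classification** 90C56 · 90C47 · 90C60 · 90C26

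## 1 Introduction

Our subject is the minimax problem

$$\min_{x\in\mathbb R^n}\Psi(x),\qquad \Psi(x)\triangleq\max_{u\in\mathcal U}f(x,u),\qquad \mathcal U=[0,1]^m, \tag{1}$$

where $f$ is smooth in $x$, has no convexity or concavity, and is available only through its values.

Menickelly and Wild [12] gave a derivative-free version of the method of outer approximations [14] for (1) and proved that its accumulation points are Clarke stationary. Their analysis requires samples of $\mathcal U$ that become dense, and they point out that this cannot be avoided. It leaves open how often a dense sample must be paid for.

Let $q=m$ if $f$ is Lipschitz in $u$, and let $q=m/2$ if $f$ has a Lipschitz gradient in $u$. Computing $\Psi$ to accuracy $\epsilon$ at one point takes order $\epsilon^{-q}$ evaluations [13]. A descent method visits order $\epsilon^{-1}$ points, for a total of $\epsilon^{-(q+1)}$. We show that the optimal deterministic exponent for approximate local minimization is

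$$E\triangleq\begin{cases}q, & n\le 2q+1,\\ q+\tfrac12, & n=2q+2,\\ q+1, & n\ge 2q+3.\end{cases} \tag{2}$$

The dimensions of all the test problems in [12] fall in the first case. For the stationarity measure of [12], which asks for less, we prove that the optimal exponent is $q$ when $n\le2q+1$ and $q+1$ when $n\ge 8q+10$.

Earlier algorithms for black-box robust problems include [2, 5], and rates are known for discretization schemes [15] and for derivative-free composite minimization [7]. The closest work concerns a single smooth function. There, gradient descent is optimal in high dimension [4] and, as shown recently, in fixed dimension seven [17] and up to logarithms in dimension six [6]. Trapping algorithms are faster in low dimension [3, 9, 16]. In particular, Hollender and Zampetakis [9] reach gradient norm $\sqrt\epsilon$ with $O(\epsilon^{-(n-1)/2})$ exact values when $n\ge2$. In (1), the objective is nonsmooth and the price of a value depends on its accuracy. Our lower bounds must therefore hide a hard objective from inexpensive, coarse searches of $\mathcal U$ at every accuracy.

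Section 2 defines the solution concepts. Section 3 presents the algorithm, and Section 4 analyzes it. The lower bounds are in Section 5, and Section 6 treats implementation errors. We do not settle the stationarity exponent for $2q+1<n<8q+10$, or the complexity of randomized algorithms for $n>2q+1$.

## 2 Optimality Measures

Fix $n,m\ge1$ and $\alpha\in\{1,2\}$, and put $q=m/\alpha$.

**Assumption 1** *The following hold.*

a. ***(Smoothness in $x$)*** *$f$ and $\nabla_xf$ are continuous, and every $\nabla_xf(\cdot,u)$ is 1-Lipschitz.*

b. ***(Regularity in $u$)*** *Every $f(x,\cdot)$ is 1-Lipschitz if $\alpha=1$, and has a 1-Lipschitz gradient if $\alpha=2$.*

c. ***(Initial gap)*** *$\Psi(0)-\inf\Psi\le1$.*

We count only evaluations of $f$, and we let $\epsilon\to0$. Implied constants may depend on $n$, $m$, and the parameter $r$ below. Their dependence on the dimensions is at least exponential. Unmarked norms are Euclidean.

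The measure used in [12, 14] is $\Theta(x)\triangleq\min_d\theta(x,d)\le0$, where

$$\theta(x,d)\triangleq\max_{u\in\mathcal U}\left\{f(x,u)+\langle\nabla_xf(x,u),d\rangle\right\}+\tfrac12\|d\|^2-\Psi(x).$$

**Definition 1** A point $x$ is *$\epsilon$-stationary* if $\Theta(x)\ge-\epsilon$. It is an *$(\epsilon,r)$-local minimizer* if $\Psi(x)\le\Psi(x')+\epsilon$ whenever $\|x'-x\|\le r\sqrt\epsilon$.

The next proposition is proved in Appendix A.

**Proposition 1** *Let Assumption 1.a hold.*

a. *If $r\ge\sqrt2$, then every $(\epsilon,r)$-local minimizer is $\epsilon$-stationary.*

b. *If $\Psi$ has a 1-Lipschitz gradient, then $\Theta(x)\le-\|\nabla\Psi(x)\|^2/6$.*

## 3 A Derivative-Free Trapping Algorithm

The algorithm encloses a solution by walls that descent cannot cross. This idea comes from [3, 11], and the slowly increasing slope $\lambda$ below comes from [3, 9]. Two features are specific to (1). A large wall needs only a coarse relaxation of $\mathcal U$. Also, $\Psi$ may have arbitrarily narrow valleys, so we interpolate each scenario before taking the maximum.

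**Lemma 1** *Let Assumption 1 hold. For each $\delta\in(0,1]$ there is a continuous model $\hat\Psi_\delta$ with $|\hat\Psi_\delta-\Psi|\le\delta$. Its restriction to any cell of the grid of spacing $2\sqrt{\delta/n}$ is determined by $O(\delta^{-q})$ evaluations.*

*Proof* A point of a $k$-dimensional cube of side $a$ is the mean of a random vertex with total variance at most $ka^2/4$. Multilinear interpolation of a function with 1-Lipschitz gradient therefore has error at most $ka^2/8$.

This bound for $\alpha=2$, or Lipschitz continuity for $\alpha=1$, gives a grid $\Omega\subset\mathcal U$ of $O(\delta^{-q})$ points with $\max_{u\in\Omega}f(x,u)\ge\Psi(x)-\delta/2$ for all $x$. Let $\hat\Psi_\delta$ be the maximum over $u\in\Omega$ of the multilinear interpolants of $f(\cdot,u)$. ∎

For a compact set $\Sigma$, the operation $\operatorname{Improve}(x,\Sigma,\lambda,\delta)$ minimizes $\hat\Psi_\delta+\lambda\|\cdot-x\|_\infty$ over $\Sigma$. It returns a minimizer if the minimum is at most $\hat\Psi_\delta(x)-2\delta$, and it returns $x$ otherwise. In both cases, Lemma 1 and the triangle inequality show that the returned point $\bar x$ satisfies

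$$\Psi(\bar x)+\lambda\|\bar x-x\|_\infty\le\Psi(x), \tag{3}$$

$$\Psi(x')+\lambda\|x'-\bar x\|_\infty\ge\Psi(\bar x)-4\delta\qquad\forall x'\in\Sigma. \tag{4}$$

**Algorithm 1: Trapping by Outer Approximations**

1. Set $\rho=r\sqrt\epsilon$, $J=\lceil\log_2(4/\epsilon)\rceil$, and $\pi_j=\frac14\left((j+1)^{-2}+(J-j)^{-2}\right)$.
2. Set $x\leftarrow0$, $\lambda\leftarrow\epsilon/(4\rho)$, and $\mathcal B\leftarrow[-2^J\rho,2^J\rho]^n$.
3. For $j=J-1,\dots,0$:
   - Set $R=2^j\rho$ and $\delta=\pi_j2^j\epsilon/16$.
   - Let $\Sigma$ be the set of points of $\mathcal B$ with some coordinate within $\rho$ of $R\mathbb Z$.
   - Set $x\leftarrow\operatorname{Improve}(x,\Sigma,\lambda,\delta)$, and then $\lambda\leftarrow\lambda+4\delta/R$.
   - Take a cell of the grid $R\mathbb Z^n$ containing $x$, and intersect $\mathcal B$ with the concentric cube of side $3R$.
4. Return $\operatorname{Improve}(x,\mathcal B,\lambda,\epsilon/8)$.

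## 4 Complexity Analysis

This section establishes the upper bound in (2).

**Theorem 1** *Let Assumption 1 hold, and fix $r>0$. A deterministic algorithm finds an $(\epsilon,r)$-local minimizer with $O(\epsilon^{-E})$ evaluations. When $n=2q+1$, the bound has an additional factor polynomial in $\log(1/\epsilon)$.*

We first show that the walls hold.

**Lemma 2** *Algorithm 1 returns an $(\epsilon,r)$-local minimizer.*

*Proof* The *collar* of $\mathcal B$ is the set of points outside $\mathcal B$ at $\ell_\infty$-distance at most $\rho$ from it. We claim that, initially and after each iteration, $x\in\mathcal B$ and

$$\Psi(x')+\lambda\|x'-x\|_\infty\ge\Psi(x)\quad\text{for all }x'\text{ in the collar of }\mathcal B. \tag{5}$$

Initially, (5) follows from Assumption 1.c, because $\lambda2^J\rho\ge1$.

Consider an iteration and a point $x'$ of the new collar. If $x'$ is outside the old box, then it is in the old collar, and (3) transfers (5) to the new iterate. Otherwise $x'\in\Sigma$, and $x'$ is at distance at least $R$ from the new iterate. The increase in $\lambda$ then absorbs the error $4\delta$ in (4). This proves the claim.

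Since $\sum_j\pi_j\le1$, we always have $\lambda\rho\le\epsilon/2$. Let $\hat x$ be the output, and let $\|x'-\hat x\|\le\rho$. Use (4) if $x'\in\mathcal B$, and use (3) and (5) otherwise. In either case, $\Psi(x')\ge\Psi(\hat x)-\epsilon/2-\lambda\rho\ge\Psi(\hat x)-\epsilon$. ∎

*Proof* **(of Theorem 1)** In iteration $j$, the sides of $\mathcal B$ have length at most $6R$, so $\Sigma$ is covered by $O(1)$ slabs of thickness $2\rho$. Because $\pi_j2^j\ge1/9$, we have $\rho=O(\sqrt\delta)$. Thus $\Sigma$ meets $O((2^j/\pi_j)^{(n-1)/2})$ interpolation cells, and the iteration costs

$$O\left(\epsilon^{-q}\,2^{j((n-1)/2-q)}\,\pi_j^{-(n-1)/2-q}\right).$$

Line 4 costs $O(\epsilon^{-q})$. The total is $O(\epsilon^{-q})$ if $n<2q+1$ and $O(\epsilon^{-(n-1)/2})$ if $n>2q+1$. It is $\epsilon^{-q}J^{O(1)}$ in the case of equality.

For $n\ge2q+3$, use plain descent instead. Minimize $\hat\Psi_{\epsilon/8}$ over the ball of radius $\rho$ about $x$, move if the model decreases by at least $\epsilon/2$, and stop otherwise. Each step costs $O(\epsilon^{-q})$, and each move lowers $\Psi$ by at least $\epsilon/4$. The last point is an $(\epsilon,r)$-local minimizer. ∎

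## 5 Lower Bounds

Our goal is the following theorem. It remains true if each evaluation also returns $\nabla_xf$.

**Theorem 2** *The following bounds hold in the worst case over functions satisfying Assumption 1.*

a. *A randomized algorithm that finds an $\epsilon$-stationary point with probability at least $1/2$ needs $\Omega(\epsilon^{-q})$ evaluations.*

b. *There is $r_0=r_0(n,m)$ such that, for $r\ge r_0$, a deterministic algorithm that finds an $(\epsilon,r)$-local minimizer needs $\epsilon^{-E+o(1)}$ evaluations.*

c. *If $n\ge8q+10$, a deterministic algorithm that finds an $\epsilon$-stationary point needs $\epsilon^{-(q+1)+o(1)}$ evaluations.*

Part a is the classical hidden-bump argument [13].

*Proof* **(of Theorem 2.a)** Divide $\mathcal U$ into $N=\Omega(\epsilon^{-q})$ cubes whose side is a large multiple of $\epsilon^{1/\alpha}$. Let $b$ be a smooth bump of height one in a random cube. With $\phi$ a uniform random phase, put

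$$f(x,u)=50\epsilon\,b(u)(2+\sin\psi),\qquad\psi=x_1/\sqrt{50\epsilon}+\phi.$$

Assumption 1 holds. The step $d=-\sqrt{50\epsilon}\cos\psi\;e_1$ shows that $\Theta(x)\le-25\epsilon\cos^2\psi$.

With $N/10$ evaluations, an algorithm misses the cube with probability at least $0.9$. Its output is then independent of $\phi$, and it satisfies $|\cos\psi|\le1/5$ with probability less than $0.13$. ∎

### 5.1 Hiding a Landscape in the Uncertainty Set

We reduce parts b and c to a game in $\mathbb R^n$. Fix $M\ge1$. A *landscape* is a function

$$h(z)=\min_{(c,a,\kappa)\in\mathcal P}\left\{a+\kappa\|z-c\|^2\right\},$$

where $\mathcal P\subset\mathbb R^n\times[1,\infty)\times[1,2]$ is closed, every center has $c_1\le M$, and some triple has $c=0$ and $a=1$. A paraboloid attaining the minimum is *active* at $z$. Following Lasry and Lions [10], we smooth $h$ by setting

$$H(x)\triangleq\max_z\left\{h(z)-4\|x-z\|^2\right\},\qquad\Phi(x)\triangleq H(x)-x_1. \tag{6}$$

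**Lemma 3** *The maximizer $z=z(x)$ in (6) is unique, and $\nabla H$ is 8-Lipschitz. Moreover,*

$$\nabla H(x)=8(z-x)\in\mathbf{co}\{\nabla P(z):P\text{ is active at }z\}.$$

*We also have $H\ge h$, and $H(c)\le a$ for all $(c,a,\kappa)\in\mathcal P$.*

*Proof* The function $h-2\|\cdot\|^2$ is concave, so the maximand is strongly concave. Its optimality condition is the stated inclusion. The function $H+4\|\cdot\|^2$ is a maximum of affine functions and has gradient $8z$. The function

$$H(x)-4\|x\|^2=\max_z\left\{h(z)-2\|z\|^2-2\|z-2x\|^2\right\}$$

is concave. These two facts give the Lipschitz bound. The last claims follow from (6) and $\kappa\le2$. ∎

In the game, an evaluation at $(x,u)$ is recorded as a *query* at $\sqrt Mx$. Between queries, the adversary may enlarge $\mathcal P$, which lowers $h$ to some $h'$. The move is *legal* if every $z$ with $h'(z)<h(z)$ satisfies

$$h(z)\le M\quad\text{and}\quad\#\left\{\text{past queries within }C_0\sqrt{h(z)}\text{ of }z\right\}\le\left(\frac M{h(z)}\right)^q, \tag{7}$$

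where $C_0=4\sqrt n$. Thus low parts of the landscape can absorb many queries and still be changed.

**Lemma 4** *There is $C_1=C_1(n,m)\ge8$ with the following property. In any finite game with legal moves, the evaluations can be answered consistently with a single $f$ that satisfies Assumption 1 and has*

$$\Psi(x)=\frac{\Phi(\sqrt Mx)}{C_1M},$$

*where $\Phi$ belongs to the final landscape.*

*Proof* Fix a smooth nondecreasing $\vartheta\le2$ that is the identity on $[0,1]$ and is constant on $[3,\infty)$. Put $G=M\vartheta(H/M)$. Fix also a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[1,4]$ and is supported in $[1/2,8]$.

For each $\delta\in\{1,4,16,\dots\}$ with $\delta\le2M$, consider the cells $Q$ of the grid $\sqrt\delta\,\mathbb Z^n$. Let $Q^*$ be the closed concentric cube of twice the side. Let $\chi_Q$ be a scaled smooth cutoff with values in $[0,1]$, equal to one on $Q$ and supported in $Q^*$. Define

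$$N_Q\triangleq G\,\chi_Q\,\zeta(G/\delta).$$

Then $0\le N_Q\le8\delta$ and $\max_QN_Q=G$. A nonnegative function $\varphi$ with an $L$-Lipschitz gradient satisfies $\|\nabla\varphi\|^2\le2L\varphi$. Applying this to $H$ and then to $G$, the chain rule shows that $G$ and all $N_Q$ have $O(1)$-Lipschitz gradients.

Color each cell by $\log_4\delta$ and its grid coordinates, all modulo three. Functions $N_Q$ of the same color have disjoint supports. Reserve disjoint subcubes of $\mathcal U$ for the $3^{n+1}$ colors. For each $Q$, partition the subcube of its color into

$$\nu_\delta=\left\lceil2(2M/\delta)^{1/\alpha}\right\rceil^m>(2M/\delta)^q$$

congruent cubes, called *slots*. One slot will be assigned to $Q$. Let $b_Q$ be a scaled smooth bump of height one supported in its interior, and put

$$F(x,u)\triangleq-x_1+H(x)-G(x)+\sum_QN_Q(x)b_Q(u).$$

At most one summand is nonzero at any point, so $\max_uF(\cdot,u)=\Phi$. The derivatives of $b_Q$ of order $\alpha$ are $O(M/\delta)$. Also, $\Phi(0)=1$ and $\Phi\ge-M$. Hence $f(x,u)=F(\sqrt Mx,u)/(C_1M)$ satisfies Assumption 1 for a suitable $C_1$.

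We assign slots as late as possible, and we answer each query by omitting the unassigned summands. Just before answering the $\nu_\delta$th query in $Q^*$, assign to $Q$ a slot missed by all the earlier queries in $Q^*$. At the end of the game, assign the remaining cells in the same way. Every omitted summand then vanishes near the point at which it was omitted.

It remains to show that a legal move changes neither $H-G$ nor an assigned $N_Q$. If $H(x)$ changes, then $h$ changes at $z=z(x)$. Thus $H(x)\le h(z)\le M$, and $H(x)-G(x)=0$ before and after the move.

If $N_Q(x)$ changes, then also $x\in Q^*$ and $\delta\le2h(z)$. Since $4\|x-z\|^2\le h(z)$, the cube $Q^*$ lies in the ball appearing in (7). It therefore contains at most $(2M/\delta)^q<\nu_\delta$ queries, so $Q$ is unassigned. ∎

We now work in the coordinates of the game. We write points as $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ and call $y$ the *lateral position*.

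### 5.2 Local Minimizers

Let $n\ge2$, let $T$ be a large multiple of four, and put $\ell=\log(T+2)$ and $M=6\ell(T+2)$. Define

$$\kappa(R)=2-\frac{\log(R+1)}\ell,\qquad D(R)=(C_0+1)\sqrt{6\ell(R+2)},\qquad\omega(R)=\left(\frac{R+2}{T+2}\right)^q.$$

A *path* is a sequence $\gamma(s)=(s,y_s)$, $s=0,\dots,T$, with $y_0=0$ and $\|y_{s+1}-y_s\|\le1$. We group the queries into rounds $t=1,\dots,T$, so that $\lfloor\mu t\rfloor$ queries have been made by the end of round $t$. A path is *clear at time $t$* if, for every $s\ge t$,

$$\#\left\{\text{queries of rounds}\le t\text{ at distance}<D(s-t)\text{ from }\gamma(s)\right\}\le1/\omega(s-t). \tag{8}$$

The next lemma is proved in Appendix B.

**Lemma 5** *For some $\mu=T^{\min\{q,(n-3)/2\}-o(1)}$, the adversary can construct a path $\gamma^*$ that is clear at all times, fixing $\gamma^*(t)$ by the end of round $t$.*

Let $\Gamma_t$ be the set of paths that agree with $\gamma^*$ up to time $t$ and are clear at all times up to $t$. These sets are compact, decrease with $t$, and contain $\gamma^*$. At each time $t=0,\dots,T$, the adversary adds the paraboloids

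$$P_{t,\gamma,s}(z)=1+2(s-t)+\kappa(s-t)\|z-\gamma(s)\|^2,\qquad\gamma\in\Gamma_t,\quad t\le s\le T.$$

The effect is that $\Phi$ descends along $\gamma^*$ as far as $\gamma^*(t)$, while every possible continuation slopes back toward that point.

**Lemma 6** *These moves are legal.*

*Proof* Suppose that $P_{t,\gamma,s}(z)<h(z)$, where $h$ is the landscape at time $t-1$. Put $R=s-t$. We have $h\le P_{t-1,\gamma,s}$ and $\kappa(R)-\kappa(R+1)\ge1/(\ell(R+2))$. Comparing the two paraboloids gives

$$\|z-\gamma(s)\|^2<2\ell(R+2),\qquad h(z)\le6\ell(R+2)\le M.$$

The ball in (7) is thus contained in the ball in (8), and $1/\omega(R)\le(M/h(z))^q$. ∎

**Lemma 7** *In the final landscape, if $\|x-\gamma^*(T)\|>18$, then some $x'$ with $\|x'-x\|\le18$ satisfies $\Phi(x')\le\Phi(x)-1/2$.*

*Proof* If $\|\nabla\Phi(x)\|>3$, a gradient step of length $3/8$ suffices. Otherwise, $z=z(x)$ satisfies $\|z-x\|\le1/2$. Let $P=a+\kappa\|\cdot-c\|^2$ be active at $z$, and put $x_P=z-\nabla P(z)/8$.

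The point $z$ maximizes $P-4\|x_P-\cdot\|^2$, so $z(x_P)=z$. The convex function $H+4\|\cdot-z\|^2$ therefore attains its minimum $h(z)$ at both $x$ and $x_P$. Consequently, $\Phi$ has second derivative $-8$ along the segment joining them. If the segment has length at least one, a unit step along it lowers $\Phi$ by at least one.

If the segment is shorter, then $\|\nabla P(z)\|\le12$. Hence $\|x-c\|\le6.5$ and $\Phi(x)\ge a-c_1-7.5$.

Call $a-c_1$ the *level* of $P$. By Lemma 3, it is an upper bound on $\Phi(c)$. The level of $P_{t,\gamma,s}$ is $1+s-2t$. Define its successor to be $P_{t,\gamma,s-1}$ if $s>t$, and $P_{t+1,\gamma^*,t+1}$ if $s=t<T$. Passing to the successor lowers the level by one and moves the center by at most $\sqrt2$. Since $6.5+8\sqrt2<18$, we can do so eight times without reaching $\gamma^*(T)$. Take $x'$ to be the last center. ∎

*Proof* **(of Theorem 2.b)** By part a and Proposition 1.a, it suffices to prove the exponent $\min\{q+1,(n-1)/2\}$ for $n\ge2$. Choose $T$ maximal subject to $2C_1M\epsilon<1$. Then $M$ has order $1/\epsilon$, and $T=\epsilon^{-1+o(1)}$.

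Suppose that the algorithm stops within $\lfloor\mu T/2\rfloor$ evaluations, with output $\hat x$ in game coordinates. Finish the game by placing all remaining queries at $\hat x$. Since $\mu T\to\infty$, condition (8) with $t=3T/4$ and $s=T$ forces $\|\hat x-\gamma^*(T)\|\ge D(T/4)>18$.

By Lemmas 4, 6, and 7, there is a consistent instance in which $\Psi$ drops by more than $\epsilon$ within distance $18/\sqrt M\le r_0\sqrt\epsilon$ of the output. Finally, $\mu T=T^{\min\{q+1,(n-1)/2\}-o(1)}$. ∎

### 5.3 Stationary Points

The preceding landscape can have saddle points and local maxima. To exclude them, we now use pieces whose cross sections are boxes containing the path.

Let $\sigma=1/(100n)$, and take $\kappa=1$ throughout. A path is now a curve $(s,y(s))$, $s\le s_{\rm end}$, with $y(s)=0$ for $s\le0$ and with $y$ being $\sigma$-Lipschitz in $\ell_\infty$. Each of its points is a center with $a=1$.

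A *trough* with apex $(s_V,y_V)$ on the path, length $T_V$, and width $W_V$ is the set

$$V=\left\{(s,y):0\le s-s_V\le T_V,\ \|y-y_V\|_\infty\le\min\{\sigma(s-s_V),W_V\}\right\}.$$

Each of its points is a center with $a=2+2(s-s_V)$. We extend $y(\cdot)$ as a constant beyond $s_{\rm end}$, without adding centers there.

**Lemma 8** *Suppose that a landscape consists of a path and finitely many troughs, and that $(s,y(s))\in V$ throughout the time span of each trough $V$. If $\|\nabla\Phi(x)\|\le\sigma$, then $x$ is within distance 2 of the end of the path.*

*Proof* Let $z=z(x)$. For a center $c$ active at $z$, write $p=z-c=(p_1,p_y)$. By Lemma 3, some convex combination $\bar p$ of these vectors satisfies $\|2\bar p-e_1\|\le\sigma$.

The trough paraboloid at an apex is never active, because the path supplies a lower one. Every active center can therefore be moved backward in time, within its trough or along the path, with lateral speed at most $\sigma$. Optimality gives

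$$p_1\ge1-\sigma\|p_y\|_1\ \text{ in a trough},\qquad p_1\ge-\sigma\|p_y\|_1\ \text{ on the path}. \tag{9}$$

At points of the path other than its end, moving forward also gives $p_1\le\sigma\|p_y\|_1$.

Next, $c_y$ is the projection of $z_y$ onto a box containing $y(c_1)$. Hence any lateral component with $|p_i|>\sigma|p_1|$ has the sign of $z_i-y_i(z_1)$. This sign does not depend on $c$.

Let $X$ and $Y$ be the averages of $|p_1|$ and $\|p_y\|_1$ in the convex combination. The sign property and (9) yield

$$Y\le\|\bar p_y\|_1+2n\sigma X,\qquad X\le\bar p_1+2\sigma Y.$$

It follows that $Y\le0.03$.

If $h(z)\ge2$, then active path points have $\|p\|\ge1$. By (9), every active center then has $p_1\ge1-2\|p_y\|_1$. This gives $\bar p_1\ge0.94$, a contradiction.

Thus $h(z)<2$, and only path points within distance one of $z$ are active. The end must be among them, since otherwise $\bar p_1\le\sigma Y$. Finally, $\|x-z\|\le1/4$. ∎

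Fix an integer $L\ge1$, let $T\to\infty$, and set $M=4T$. A trough of *level $k$* has length and width

$$T_k=T^{(3/4)^{L-k}},\qquad W_k=T_k^{5/6}.$$

Its *core* is the part with $T_k/4\le s-s_V\le3T_k/4$ and $\|y-y_V\|_\infty\le W_k/2$. Put $D_k=(4+2C_0)\sqrt{T_k}$. We use the following rule.

> (R) Adding centers that form a set $Z$ in the core of an existing level-$k$ trough is legal if at most $(T/T_k)^q$ queries lie within $D_k$ of $Z$.

To verify (R), note that the ball of radius $4\sqrt{T_k}$ about any $c\in Z$ lies in the trough. Thus

$$h(z)\le4T_k+\left(\|z-c\|-4\sqrt{T_k}\right)_+^2.$$

A paraboloid centered at $c$ can lower $h$ only inside this ball, where $h\le4T_k$. This gives (7).

Define

$$S_0=\lfloor(T/T_1)^q\rfloor,\qquad S_k=\lfloor T_k/(8T_{k-1})\rfloor\,S_{k-1}\le T_kT^q.$$

**Lemma 9** *Let $n\ge8q+10$ and $0\le k\le L$. Suppose that a level-$k$ trough $V$ has just been added, that the path has been drawn along the first quarter of its axis, and that at most $(T/T_{k+1})^q$ queries lie within $D_k$ of $V$.*

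*Then the adversary can play legally for $S_k$ more queries, after which there is a random continuation of the path to the end of $V$ with the following properties.*

a. *With probability $1-o(1)$, its part up to time $s_V+3T_k/4$ can be added by legal moves.*

b. *At each time in the last quarter of $V$, its lateral position has density $O(W_k^{1-n})$.*

*The path stays inside $V$ and inside every trough added during this play, over their respective time spans.*

*Proof* For $k=0$, make no move during the queries. Continue by a straight segment to the end face of $V$, with final lateral position uniform in $y_V+[-W_0/2,W_0/2]^{n-1}$. At most $2(T/T_1)^q\le(T/T_0)^q$ queries are near $V$, so (R) gives property a. Property b is immediate.

For $k\ge1$, we play the level-$(k-1)$ game in $\lfloor T_k/(8T_{k-1})\rfloor$ successive troughs. Each is reached by a straight segment of duration $T_{k-1}$, and the lateral position of its apex lies in the cube

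$$\mathcal C=y_V+[-\sigma T_{k-1}/4,\sigma T_{k-1}/4]^{n-1}.$$

For large $T$, these segments have lateral speed at most $\sigma$. The segments and the troughs lie in the core of $V$ and end by time $s_V+T_k/2$. By the hypothesis and (R), any position works for the first trough.

When a subgame ends, take its random continuation and choose the next apex independently and uniformly in $\mathcal C$. Let $Z$ be the union of the last quarter of the continuation, the connecting segment, and the new trough. On the first two pieces, the lateral position has density $O(W_{k-1}^{1-n})$ at each time. Indeed, on the segment it is a convex combination of two independent variables, each obeying this bound. A fixed query is therefore within $D_k$ of $Z$ with probability

$$O\left((D_k/W_{k-1})^{n-1}+(W_{k-1}/T_{k-1})^{n-1}\right)=O\left(T_k^{-(n-1)/8}\right).$$

At most $2T_kT^q$ queries lie within $D_k$ of $V$. Since $(n-1)/8>q+1$, the expected number within $D_k$ of $Z$ is $o((T/T_k)^q)$. By Markov's inequality, some outcome satisfies both (R) and property a of the subgame. The adversary adds that outcome, together with the first quarter of the new axis. The hypothesis of the lemma then holds for the new trough.

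After the last subgame, do not fix an outcome. Extend its random continuation by a straight segment to the end face of $V$, with independent final lateral position uniform in $y_V+[-W_k/2,W_k/2]^{n-1}$. The same density estimate, (R), and property a of the subgame prove property a. In the last quarter of $V$, the new endpoint has coefficient at least $1/2$, which proves property b. ∎

*Proof* **(of Theorem 2.c)** Start with a level-$L$ trough at the origin, and suppose that the algorithm stops within $S_L$ evaluations. Add dummy queries if necessary, apply Lemma 9, and take a legal outcome. End the path at time $3T/4$ or $3T/4-5$, choosing so that its end is farther than 2 from the output.

By Lemmas 4 and 8 and Proposition 1.b, the output has $\Theta\le-\sigma^2/(6C_1^2M)$. This is less than $-\epsilon$ when $T$ is a small multiple of $1/\epsilon$. Moreover,

$$S_L=\Omega\left(T^{q+1}/(T_0T_1^q)\right),$$

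and the exponent of $T$ here tends to $q+1$ as $L\to\infty$. ∎

## 6 Implementation Errors

In the model of [2], $f(x,u)=g(x+u)$ and $\mathcal U$ is the Euclidean unit ball in $\mathbb R^n$. Menickelly and Wild [12] suggest that an efficient method should make use of this structure. Doing so makes optimization cheaper than a single worst-case computation.

**Theorem 3** *Let $n\ge2$, and consider all $g$ with a 1-Lipschitz gradient and $\Psi(0)-\inf\Psi\le1$. For fixed $r$, an $(\epsilon,r)$-local minimizer can be found with $\epsilon^{-(n-1)/2}\log^{O(1)}(1/\epsilon)$ evaluations of $g$.*

*A deterministic algorithm needs $\Omega(\epsilon^{-(n-1)/2})$ evaluations to find an $\epsilon$-stationary point, and $\Omega(\epsilon^{-n/2})$ to compute $\Psi(0)$ within $\epsilon$.*

*Proof* Let $\Psi'$ be the maximum over the shell $\mathcal U'=\{u:1-\rho\le\|u\|\le1\}$. The gradient vanishes at an interior maximizer, so $\Psi-1/2\le\Psi'\le\Psi$. We may therefore apply Algorithm 1 to $\Psi'$, with $J$ increased by one.

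As the model, take the maximum over $x+\mathcal U'$ of the multilinear interpolant of $g$. Since $\rho=O(\sqrt\delta)$, these shells meet only $O(\delta^{-(n-1)/2})$ cells as $x$ ranges over one cell. Section 4 thus applies with $q=(n-1)/2$.

Let $\hat x$ be the output. If $\Psi(\hat x)=\Psi'(\hat x)$, the guarantee transfers to $\Psi\ge\Psi'$. Otherwise, a maximizer lies deeper than $\rho$ inside the ball, and then $\Psi(x')\ge\Psi(\hat x)$ whenever $\|x'-\hat x\|\le\rho$.

For the lower bounds, answer every evaluation with zero. Put $w=9\sqrt\epsilon$ and

$$g(z)=\frac{w^2}8\tau(z)^2,\qquad\tau(z)=\left(1-\|z-p\|^2/w^2\right)_+.$$

This function has a 1-Lipschitz gradient. If the algorithm stops after a sufficiently small multiple of $\epsilon^{-(n-1)/2}$ evaluations, a packing argument gives a unit vector $e$ such that $p=\hat x+(1+w/2)e$ is farther than $w$ from every evaluated point.

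On $\hat x+\mathcal U$ we have $\max\tau=3/4$ and $\langle\nabla g,e\rangle\ge\tau w/4$. The step $d=-we/8$ therefore gives

$$\Theta(\hat x)\le\max_{0\le\tau\le3/4}\frac{w^2\tau(4\tau-1)}{32}+\frac{w^2}{128}-\frac{9w^2}{128}=-\frac{w^2}{64}<-\epsilon.$$

Likewise, a sufficiently small multiple of $\epsilon^{-n/2}$ evaluations misses some such bump centered inside $\mathcal U$. That bump changes $\Psi(0)$ by $w^2/8>2\epsilon$. ∎

## A Optimality Measure Properties

*Proof* **(of Proposition 1)** Smoothness in $x$ gives

$$\Psi(x+d)-\Psi(x)\le\theta(x,d)\le\Psi(x+d)-\Psi(x)+\|d\|^2.$$

For part a, suppose that $\Theta(x)=\theta(x,d)=-\tau<-\epsilon$. Strong convexity and $\theta(x,0)=0$ imply $\|d\|^2\le2\tau$. With $t=\sqrt{\epsilon/\tau}$, we obtain $\|td\|\le\sqrt{2\epsilon}$ and $\Psi(x+td)-\Psi(x)\le-t\tau<-\epsilon$.

For part b, minimize the bound $\theta(x,d)\le\langle\nabla\Psi(x),d\rangle+\frac32\|d\|^2$ over $d$. ∎

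## B Availability of a Clear Path

We use a random path that is unpredictable at every scale, in the spirit of [1, 8], and fix it by conditional expectations.

*Proof* **(of Lemma 5)** Put $K=\lceil e^{\sqrt\ell}\rceil$, $L=\lceil\sqrt\ell\rceil$, and $R_l=K^l$. Then $R_L\ge T$, while $K$ and $(3L)^{2L}$ are $T^{o(1)}$.

For $1\le l\le L$ and $j\ge3$, let the $\xi_{l,j}$ be independent and uniform in the ball of radius $R_l/(2L)$ in $\mathbb R^{n-1}$. Set $\xi_{l,j}=0$ for $j\le2$. Let $y^*$ be the sum over $l$ of the piecewise linear functions that take the value $\xi_{l,j}$ at $jR_l$. This sum is 1-Lipschitz, so $\gamma^*(s)=(s,y^*(s))$ is a path.

The adversary fixes $\xi_{l,j}$ at the end of round $(j-2)R_l$. Call the intervals $[jR_l,(j+1)R_l)$ the *$l$-blocks*. The two level-$l$ variables of the block containing $s$ are fixed at times in $(s-3R_l,\,s-R_l]$. For $K\ge4$, the variables affecting $y^*(s)$ are therefore fixed in order from coarse to fine, all before time $s$.

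Consider a query $o$ made in round $t_o$ with lateral position $y_o$. Let $s_o\in\{0,\dots,T\}$ be nearest to its first coordinate. We say that $o$ has *class $k\ge1$* if $3R_k\le s_o-t_o<3R_{k+1}$. It then *hits* if

$$\|y_o-y^*(s_o)\|\le3D(6R_{k+1}).$$

Its *risk* is the conditional probability of a hit, given the variables fixed so far. One of its two level-$k$ variables has coefficient at least $1/2$ at $s_o$. Hence, before they are fixed, its risk is at most

$$\left(\frac{12L\,D(6R_{k+1})}{R_k}\right)^{n-1}=T^{o(1)}R_k^{-(n-1)/2}.$$

When $\xi_{l,j}$ is to be fixed, consider each class $k\ge l$ and each of the two adjacent $l$-blocks. All class-$k$ queries with $s_o$ in that block have already been made. The adversary chooses $\xi_{l,j}$ so that their total risk grows by a factor of at most $3L$. There are at most $2L$ such requirements, so Markov's inequality shows that they can be met simultaneously.

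Each level contributes two such factors. Thus the final number of class-$k$ hits in a $k$-block is at most $(3L)^{2L}$ times their total risk before its level-$k$ variables were fixed. The block has at most $4\mu R_{k+1}+1$ class-$k$ queries, so this number is at most

$$T^{o(1)}(\mu R_k+1)R_k^{-(n-1)/2}. \tag{10}$$

Now fix $s$, and let $\Lambda(s)$ be the sum of $\omega(s-t_o)$ over all queries with $t_o\le s$ at distance less than $D(s-t_o)$ from $\gamma^*(s)$. Since $\omega$ and $D$ are increasing, (8) follows once we show $\Lambda(s)\le1$.

Queries with $s-t_o<6K$ contribute at most $(6\mu K+1)\,\omega(6K)$. For any other query in the sum and large $T$, we have

$$|s_o-s|\le2D(s-t_o)\le(s-t_o)/2.$$

Such a query therefore has some class $k$ with $R_k\le T$ and $s-t_o\le6R_{k+1}$. It hits, because $y^*$ is 1-Lipschitz. Moreover, $s_o$ lies in one of $O(K)$ $k$-blocks near $s$. Summing (10) over these blocks and over the classes gives

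$$\begin{aligned}\Lambda(s)&\le T^{o(1)}\max_{1\le R\le T}(\mu R+1)R^{-(n-1)/2}(R/T)^q\\&\le T^{o(1)}\left(\mu\,T^{-\min\{q,(n-3)/2\}}+T^{-\min\{q,(n-1)/2\}}\right).\end{aligned}$$

The $o(1)$ term does not depend on $\mu$ or $s$, so the claimed choice of $\mu$ exists. ∎

## References

1. Benjamini, I., Pemantle, R., Peres, Y.: Unpredictable paths and percolation. Annals of Probability **26**(3), 1198–1211 (1998)
2. Bertsimas, D., Nohadani, O., Teo, K.M.: Robust optimization for unconstrained simulation-based problems. Operations Research **58**(1), 161–178 (2010)
3. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. Conference on Learning Theory (2020). arXiv:2001.02968
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Mathematical Programming **184**, 71–120 (2020)
5. Conn, A.R., Vicente, L.N.: Bilevel derivative-free optimization and its application to robust optimization. Optimization Methods and Software **27**(3), 561–577 (2012)
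6. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959
7. Garmanjani, R., Júdice, D., Vicente, L.N.: Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. SIAM Journal on Optimization **26**(4), 1987–2011 (2016)
8. Häggström, O., Mossel, E.: Nearest-neighbor walks with low predictability profile and percolation in $2+\epsilon$ dimensions. Annals of Probability **26**(3), 1212–1231 (1998)
9. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. Conference on Learning Theory (2023). arXiv:2310.09157
10. Lasry, J.M., Lions, P.L.: A remark on regularization in Hilbert spaces. Israel Journal of Mathematics **55**, 257–266 (1986)
11. Llewellyn, D.C., Tovey, C., Trick, M.: Local optimization on graphs. Discrete Applied Mathematics **23**(2), 157–178 (1989)
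12. Menickelly, M., Wild, S.M.: Derivative-free robust optimization by outer approximations. Mathematical Programming **179**, 157–193 (2020)
13. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
14. Polak, E.: Optimization: Algorithms and Consistent Approximations. Springer (1997)
15. Royset, J.O., Pee, E.Y.: Rate of convergence analysis of discretization and smoothing algorithms for semiinfinite minimax problems. Journal of Optimization Theory and Applications **155**(3), 855–882 (2012)
16. Vavasis, S.A.: Black-box complexity of local minimization. SIAM Journal on Optimization **3**(1), 60–80 (1993)
17. Zhou, H., Liu, C., Suzuki, T.: Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, arXiv:2612.39689 (2026)
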